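# The smallest safe sphere for LASSO with a finite-precision dual vector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe sphere tests for the LASSO are built from a dual feasible vector. Rounding this vector to a grid of step $\delta$ destroys complementary slackness and leaves a radius of order $\sqrt\delta$. We ask whether half of the digits must be lost in this way. For a nondegenerate problem with $m$ observations and $k$ active atoms, we show that the best point of a randomly placed grid certifies a radius of order $\delta^{m/(m+k)}$, and we identify the constant. For every problem and every radius, we determine the required word length to within $\frac12\log_2\log m+O(1)$ bits. A polynomial-time rounding attains the optimal exponent when the word length is large compared with $k$. For short words, improving on $\sqrt\delta$ by a factor $m$ would solve worst-case lattice problems.

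***Index Terms***— LASSO, safe screening, finite precision, geometry of numbers.

## 1. INTRODUCTION

We consider the nonnegative LASSO
$$x^\star\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm and the columns (atoms) $a_j$ of $A\in\mathbb R^{m\times n}$ have unit norm. After dividing $y$ and $x$ by $\lambda$, we take $\lambda=1$. The signed LASSO corresponds to the dictionary $[A,-A]$.

Safe screening [1] detects zeros of $x^\star$ before (1) has been solved. Early sequential tests required an exact dual solution [2], whereas later ones accept any dual feasible vector [3–6]. Herzet and Malti [4] singled out finite precision as an obstacle: a stored dual vector hardly ever lies on the correct face of the dual polyhedron. Their RFNE sphere pays for this with the square root of the violation of complementary slackness. The same term appears in the RYU sphere [6], which improves on all these spheres. With ordinary rounding to $b$ bits, it is of order $2^{-b/2}$.

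In this paper, we ask which $b$-bit vector gives the smallest sphere, and whether it can be found. To our knowledge, this question has not been studied. We show that only a fraction $k/(m+k)$ of the bits need be lost, and that the best vectors lie many grid steps away from the dual solution. The main tool is a covering lemma for randomly rotated grids, with a nearly optimal dependence on the dimension. We then give a rounding algorithm for long words and a hardness result for short ones.

## 2. CONVEX PRELIMINARIES

The dual solution $\theta^\star$ is the projection of $y$ onto
$$\mathcal D=\{\theta\in\mathbb R^m:\ s_j(\theta)\ge0\text{ for all }j\},\qquad s_j(\theta)=1-a_j^T\theta .$$
A couple $x^\star\ge0$, $\theta^\star\in\mathcal D$ is optimal if and only if
$$y=\theta^\star+Ax^\star,\qquad x_j^\star\,s_j(\theta^\star)=0\ \text{ for all }j.\tag{2}$$
A sphere with center $q$ and radius $r$ is *safe* if $\|\theta^\star-q\|\le r$. In that case $a_j^Tq+r<1$ implies $x^\star_j=0$. This test discards every atom with $s_j(\theta^\star)>2r$.

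## 3. SPHERES CERTIFIED BY A DUAL VECTOR

For $x\ge0$ and $\theta\in\mathcal D$, the two radii of [4] are, in our normalization,
$$r_{\rm fne}=\tfrac12\|y-\theta-Ax\|,\qquad r_{\rm slack}=\Big(\sum_jx_js_j(\theta)\Big)^{1/2}.$$
The RFNE sphere has radius $r_{\rm fne}+r_{\rm slack}$, and the GAP sphere [3] has radius $(4r_{\rm fne}^2+2r_{\rm slack}^2)^{1/2}$. The RYU sphere has center $\frac12(\theta+y-Ax)$ and radius $(r_{\rm fne}^2+r_{\rm slack}^2)^{1/2}$. It is safe, and dynamic EDPP [5] is a special case of it [6, Th. 4.1 and Prop. 4.6]. The best radius that any of these constructions obtains from $\theta$ is therefore
$$\rho(\theta)=\min_{x\ge0}\,(r_{\rm fne}^2+r_{\rm slack}^2)^{1/2}.$$
We write $\mathcal K_r=\{\theta\in\mathcal D:\rho(\theta)\le r\}$ and $\ell(\theta)=\sum_jx_j^\star s_j(\theta)$.

**Lemma 1.** *The set $\mathcal K_r$ is convex and bounded. For all $\theta,\theta'\in\mathcal D$,*
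$$\rho(\theta)^2\ge\langle y-\theta',\theta'-\theta\rangle,\tag{3}$$
$$\max\{\ell(\theta),\tfrac14\|\theta-\theta^\star\|^2\}\le\rho(\theta)^2\le\ell(\theta)+\tfrac14\|\theta-\theta^\star\|^2.\tag{4}$$

All proofs are given in section 8.

We model finite precision by restricting $\theta$ to a grid
$$\mathcal G=\delta\,U(\mathbb Z^m+t),\qquad \delta=2^{-b},$$
where $U$ is orthogonal and $t\in[0,1)^m$. The *standard grid* has $U=I$ and $t=0$. The *random grid* has a Haar distributed $U$ and an independent uniform $t$. Choosing $U$ amounts to replacing $(A,y)$ by $(U^TA,U^Ty)$, which leaves $x^\star$ unchanged. Our object of study is
$$R(\delta)=\inf\{\rho(\theta):\theta\in\mathcal G\cap\mathcal D\}.$$

We treat the data and the evaluation of the test as exact. The precision of $x$ matters little: rounding $x$ down to multiples of $\delta$ does not increase $r_{\rm slack}$, and adds at most $\delta/2$ per nonzero entry to $r_{\rm fne}$.

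As a baseline, suppose $\delta\sqrt m\le1$ and let $\theta$ be the grid point nearest to $(1-\delta\sqrt m)\theta^\star$. It is feasible, and (4) gives
$$\rho(\theta)^2\le2\delta\sqrt m\,\|x^\star\|_1+\delta^2m(1+\|\theta^\star\|)^2.\tag{5}$$

## 4. THE PRECISION NEEDED FOR A GIVEN RADIUS

Our first result makes no assumption on the dictionary, the observation or the radius. With natural logarithms, set
$$\Delta(r)=\operatorname{vol}(\mathcal K_r)^{1/m},\qquad C(m,\eta)=2\,(5/\eta)^{1/m}\sqrt{\log(12m/\eta)}.$$

**Theorem 1.** *Let $r>0$ and $0<\eta<1$, and let the grid be random.*

*(a) $\ \Pr\{R(\delta)\le r\}\le(\Delta(r)/\delta)^m$.*

*(b) If $\delta\le\Delta(r)/C(m,\eta)$, then with probability at least $1-\eta$ over $U$ we have $R(\delta)\le r$ for every offset $t$.*

The word length needed for radius $r$ is thus $\log_2(1/\Delta(r))$, up to a few bits. For $\eta=0.01$, the thresholds for failure and for success are less than three bits apart when $m=128$. They remain less than four bits apart up to $m=10^9$.

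Dual scaling hardly changes this. Suppose $m\ge2$ and the grid point may be multiplied by one of $2^B$ prescribed factors, each at least $1-1/m$. A union bound multiplies (a) by at most $2^{B+2}$, which moves the threshold by $(B+2)/m$ bits.

Part (b) does not follow from rounding to the nearest point, because $\mathcal K_r$ may be far thinner than $\delta$. It rests on the following geometric fact.

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^m$ be bounded and convex, with $\operatorname{vol}(\mathcal K)^{1/m}\ge C(m,\eta)$. With probability at least $1-\eta$ over $U$, every translate of $\mathcal K$ meets $U\mathbb Z^m$.*

The closest result we know is due to Bárány [8], following Bárány and Matoušek [7]. It states that a random congruent copy of $\mathcal K$ misses $\mathbb Z^m$ with probability at most $c_m/\operatorname{vol}(\mathcal K)$, where $c_m$ depends on the dimension. The point of Lemma 2 is its dependence on $m$, which is optimal up to a dilation by $O(\sqrt{\log m})$.

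The second-moment method and the doubling argument in our proof are classical; for the latter, see [9]. The factor $\sqrt{\log m}$ is the order of the smoothing parameter of $\mathbb Z^m$ [10]. The additional step is an average over dilations of $\mathcal K$, which turns lattice-point counts into a theta function.

## 5. THE OPTIMAL RADIUS

We now evaluate $\Delta(r)$ under the usual nondegeneracy condition.

**(H)** The set $S=\{j:s_j(\theta^\star)=0\}$ is the support of $x^\star$, its atoms are linearly independent, and $k=|S|$ satisfies $1\le k<m$.

For $j\in S$, let $d_j$ be the distance from $a_j$ to the span of the other atoms of $S$. Put $\gamma=\min_{j\notin S}s_j(\theta^\star)$, $\nu=\min_{j\in S}x_j^\star d_j$ and
$$c=\frac{(4\pi)^{(m-k)/2}}{\Gamma\!\left(\frac{m+k}2+1\right)\,\det(A_S^TA_S)^{1/2}\prod_{j\in S}x_j^\star}.$$

**Lemma 3.** *Assume (H) and $0<2r\le\gamma$. Then*
$$c\,r^{m+k}\Big(1+\frac{r^2}{4\nu^2}\Big)^{-(m+k)/2}\le\operatorname{vol}(\mathcal K_r)\le c\,r^{m+k}.$$

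The exponent reflects the two radii of [4]. The term $r_{\rm fne}$ allows a displacement of order $r$ in the $m-k$ directions of the optimal face. The term $r_{\rm slack}$ allows only $r^2$ in the other $k$ directions.

**Theorem 2.** *Assume (H) and let*
$$r_\delta=c^{-1/(m+k)}\,\delta^{m/(m+k)}.$$

*(a) For the random grid and every $\tau>1$,*
$$\limsup_{\delta\to0}\ \Pr\{R(\delta)\notin[r_\delta/\tau,\ \tau r_\delta]\}\le2\tau^{-(m+k)}.$$

*(b) For $t=0$ and almost every $U$, $\ R(2^{-b})=O(b\,2^{-bm/(m+k)})$ as the integer $b$ tends to infinity.*

For small $\delta$ and fixed confidence, (a) determines $R(\delta)$ up to a factor $1+O(1/m)$. By Fubini's theorem, (b) also applies to the standard grid, almost surely on the event (H), whenever the law of $(A,y)$ is absolutely continuous with respect to a rotation-invariant law. This includes the random model used in the experiments of [4].

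No rounding that stays near $\theta^\star$ can do as well. By (4), the part of $\mathcal K_r$ within $O(\delta)$ of $\theta^\star$ has volume $O(\delta^{m-k}r^{2k})$. It meets the random grid with probability $O((r^2/\delta)^k)$, so such roundings are limited to radii of order $\sqrt\delta$. The best grid points move along the face until all $k$ active constraints are tight to order $\delta^{2m/(m+k)}$. For $k\ll m$, this is almost twice the stored number of digits.

As an illustration, take $m=128$, $b=24$, $\gamma\ge10^{-3}$ and $50$ orthonormal active atoms with $x_j^\star=1$. A slack of $\delta$ on each active atom gives $\rho\ge1.7\cdot10^{-3}$. In comparison, $r_\delta\approx2.1\cdot10^{-5}$, and Theorem 1 guarantees $R(\delta)\le9\cdot10^{-5}$ with probability $0.99$.

## 6. COMPUTING THE ROUNDING

We now suppose that the solution is known and ask for a good grid point. Real inputs are read to polynomially many bits.

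**Theorem 3.** *Assume (H), $\delta\le1$, $k\le d\le m$ and $0<\eta<1$. There is a polynomial-time algorithm that, with probability at least $1-\eta$ over $U$, returns $\theta\in\mathcal G\cap\mathcal D$ with*
$$\rho(\theta)\le r:=W\,2^{d/2}\,\delta^{d/(d+k)},$$
*provided $r\le\gamma$. Here $W$ is a fixed polynomial in $m$, $1/\eta$, $\|x^\star\|_1$ and $1/\sigma_{\min}(A_S)$.*

For $b\ge k$, the choice $d=\min\{m,\lceil\sqrt{kb}\rceil\}$ gives
$$r\le W\,2^{O(\sqrt{kb})}\,2^{-bm/(m+k)}.$$
The exponent of Theorem 2 is therefore attained efficiently when $b\gg k$.

For $b\le k$, we meet the *short integer solution* problem (SIS). Given a uniformly random $k\times N$ matrix modulo a prime $q$, it asks for a nonzero integer vector of norm at most $\beta$ in the kernel. Suppose that $N$ and $\beta$ are polynomial in $k$ and $q\ge\beta\,\omega(\sqrt{k\log k})$. Then solving SIS with non-negligible probability is as hard as approximating the shortest independent vectors problem within a polynomial factor, in every $k$-dimensional lattice [11, Prop. 5.7].

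Consider the following random LASSO. Let $m=k^2$, $n=2m$ and $S=\{1,\dots,k\}$, and let the atoms be independent and uniform on the sphere. Let $p$ be the projection of an independent $\mathcal N(0,I/m)$ vector onto $\operatorname{span}(A_S)^\perp$. Set
$$\theta^\circ=A_S(A_S^TA_S)^{-1}\mathbf 1+p,\qquad y=\theta^\circ+A_S\mathbf 1.$$

**Theorem 4.** *Consider this model on the standard grid, with $k$ large and $5\log_2m\le b\le k$.*

*(a) With probability $1-e^{-\Omega(k)}$, we have $\theta^\star=\theta^\circ$, (H) holds, and $R(\delta)\le m\delta$.*

*(b) Suppose that a polynomial-time algorithm, given $A$, $y$ and $\theta^\circ$, finds with probability $\varepsilon$ a point $\theta\in\mathcal G\cap\mathcal D$ with $\rho(\theta)\le\sqrt\delta/m$. Then SIS with $N=m+k$, any prime $q\in[k^3/\delta,2k^3/\delta]$ and $\beta=q/k$ can be solved in polynomial time with probability at least $\varepsilon^2/2-e^{-\Omega(k)}$.*

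In this model the baseline (5) gives a radius $O(\sqrt{m\delta})$. For $b=O(\log k)$, the lattice assumption above thus makes the baseline optimal among efficient methods, up to a factor $O(m^{3/2})$. Yet a radius linear in $\delta$ exists. Our reduction follows the idea of Vafa and Vaikuntanathan [12], who derived the hardness of Gaussian vector balancing from lattice problems. See [13] for the existence side of that problem.

The obstruction is specific to a uniform word length. To avoid it, choose $k$ rows on which $A_S$ is invertible and round the other coordinates of $\theta^\star$ to step $\delta$. Solve for the chosen coordinates so that all active slacks equal a large enough multiple of $\delta^2$, and round these to step $\delta^2$. By (4), the radius is $r=O(\delta)$ for small $\delta$. To leading order this uses $(m+k)\log_2(1/r)$ bits, the same total as in Theorem 2.

## 7. CONCLUSIONS

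The precision needed to certify a safe sphere is governed by the volume of the set of dual vectors that certify it. This gives the optimal radius $\delta^{m/(m+k)}$, in place of the $\sqrt\delta$ of ordinary rounding. The improvement is computable for long words and, under a standard lattice assumption, out of reach for short ones. Our lower bounds concern the spheres of section 3, built from one dual vector. We do not know whether the factor $\sqrt{\log m}$ in Lemma 2 can be removed.

## 8. APPENDIX

*Proof of Lemma 1:* Expanding the squares gives
$$r_{\rm fne}^2+r_{\rm slack}^2=\tfrac14\|y-\theta+Ax\|^2+x^T(\mathbf 1-A^Ty).$$
This is jointly convex in $(x,\theta)$, so $\rho^2$ is convex on $\mathcal D$.

For $h=\theta'-\theta$, we have $r_{\rm fne}^2\ge\langle y-\theta-Ax,h\rangle-\|h\|^2$. Since $\theta'\in\mathcal D$, we also have $r_{\rm slack}^2\ge\langle Ax,h\rangle$. Adding these proves (3).

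By (2), $\ell(\theta)=\langle Ax^\star,\theta^\star-\theta\rangle\ge0$. For $\theta'=\theta^\star$, the right side of (3) is $\ell(\theta)$. For $\theta'=(\theta+\theta^\star)/2$, it is $\frac12\ell(\theta)+\frac14\|\theta-\theta^\star\|^2$. This proves the lower bound in (4) and the boundedness of $\mathcal K_r$. The choice $x=x^\star$ gives the upper bound. $\square$

*Proof of Theorem 1:* For any $U$, the expected number of grid points in $\mathcal K_r$ is $\operatorname{vol}(\mathcal K_r)/\delta^m$. This proves (a). Part (b) is Lemma 2 applied to $\mathcal K_r/\delta$. $\square$

*Proof of Lemma 2:* We proceed in three steps.

*Second moment.* Let $Q$ be bounded and convex, of volume $v>0$. For $t$ uniform on $\mathbb R^m/\mathbb Z^m$, the number of points of $U(\mathbb Z^m+t)$ in $Q$ has mean $v$ and second moment $v^2X_U(Q)$, where
$$X_U(Q)=v^{-2}\sum_{z\in\mathbb Z^m}\operatorname{vol}(Q\cap(Q+Uz))\ \ge1.$$
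This number is positive exactly on the set $E=U^TQ\bmod\mathbb Z^m$. By Cauchy–Schwarz,
$$\operatorname{vol}(E)\ge1/X_U(Q).\tag{6}$$
If $X_U(Q)<2$, then $E$ meets $t-E$ for every $t$, so $E+E$ is the whole torus. Since $Q+Q=2Q$, every translate of $2Q$ then meets $U\mathbb Z^m$.

Let $g(u)=\mathbb E\operatorname{vol}(Q\cap(Q+u\omega))$, with $\omega$ uniform on the unit sphere. This function is continuous, has compact support, and is nonincreasing because $Q$ is convex. Hence $g(u)=\mu([u,\infty))$ for a measure $\mu$ on $(0,\infty)$ of mass $v$.

Let $V(u)$ be the volume of the closed centered ball of radius $u$, and $L(u)$ its number of integer points. The integral of $g(\|\cdot\|)$ over $\mathbb R^m$ is $v^2$. By Fubini's theorem, for every $\kappa>0$,
$$\int V\,d\mu=v^2,\qquad\mathbb E_UX_U(\kappa Q)=v^{-2}\int\kappa^{-m}L(\kappa u)\,d\mu(u).\tag{7}$$

*Averaging over dilations.* Let $\kappa^2$ follow the Gamma law with shape and rate both equal to $\alpha=m/2+1$. Then
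$$h(u):=\mathbb E[\kappa^{-m}L(\kappa u)]=\frac{\alpha^\alpha}{\Gamma(\alpha)}\int_0^\infty e^{-\alpha w}L(u\sqrt w)\,dw=\frac{\alpha^{m/2}}{\Gamma(\alpha)}\sum_{z\in\mathbb Z^m}e^{-\alpha\|z\|^2/u^2}.$$
Poisson summation gives
$$h(u)=V(u)\,\Theta(u)^m,\qquad\Theta(u)=\sum_{j\in\mathbb Z}e^{-\pi^2u^2j^2/\alpha}.$$
The function $h$ is nondecreasing and $\Theta$ is nonincreasing. Treating $u\le T$ and $u>T$ separately, we get $h(u)\le\Theta(T)^m(V(u)+V(T))$ for every $T>0$. By (7),
$$\mathbb E_{\kappa,U}X_U(\kappa Q)\le\Theta(T)^m\,(1+V(T)/v).\tag{8}$$

*Choice of parameters.* Take $Q=\mathcal K/2$ and define $T$ by $V(T)=\eta v/5$. The hypothesis reads $(\eta v/5)^{2/m}\ge\log(12m/\eta)$. Stirling's lower bound gives $\Gamma(\alpha)\ge(\alpha/e)^{m/2}$, so
$$\frac{\pi^2T^2}{\alpha}=\frac{\pi\,\Gamma(\alpha)^{2/m}}{\alpha}\Big(\frac{\eta v}5\Big)^{2/m}\ge\log\frac{12m}\eta .$$
Comparison with a geometric series yields $\Theta(T)\le1+2\eta/(11m)$. Thus $\Theta(T)^m\le e^{2\eta/11}\le1+\eta/5$, and (8) gives
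$$\mathbb E_{\kappa,U}[X_U(\kappa Q)-1]\le(1+\eta/5)^2-1<\eta/2.$$

The integrand is nonnegative. Moreover $\Pr\{\kappa\le1\}\ge1/2$, because the median of a Gamma law is below its mean [14]. Some fixed $\kappa\le1$ therefore satisfies $\mathbb E_U[X_U(\kappa Q)-1]\le\eta$. By Markov's inequality, $X_U(\kappa Q)<2$ with probability at least $1-\eta$. On that event every translate of $\kappa\mathcal K$ meets $U\mathbb Z^m$. Finally, $\mathcal K$ contains a translate of $\kappa\mathcal K$. $\square$

*Proof of Lemma 3:* Write $\theta-\theta^\star=p+w$ with $A_S^Tp=0$ and $w\in\operatorname{span}(A_S)$. Then $w=-A_S(A_S^TA_S)^{-1}s$, where $s=(s_j(\theta))_{j\in S}$. Define
$$\mathcal P_r=\{\theta:\ s\ge0,\ \tfrac14\|p\|^2+\ell(\theta)\le r^2\}.$$
The scaling $(p,s)\mapsto(rp,r^2s)$ shows that $\operatorname{vol}(\mathcal P_r)=r^{m+k}\operatorname{vol}(\mathcal P_1)$. Hence
$$\Gamma\!\left(\tfrac{m+k}2+1\right)\operatorname{vol}(\mathcal P_1)=\int_{s\ge0}e^{-\|p\|^2/4-\ell(\theta)}d\theta=\frac{(4\pi)^{(m-k)/2}}{\det(A_S^TA_S)^{1/2}\prod_{j\in S}x_j^\star},$$
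that is, $\operatorname{vol}(\mathcal P_1)=c$. It remains to prove $\mathcal P_{r'}\subseteq\mathcal K_r\subseteq\mathcal P_r$ for $r'=r(1+r^2/(4\nu^2))^{-1/2}$.

If $\theta\in\mathcal K_r$, then $\|p\|\le2r\le\gamma$ by (4), so $\theta'=\theta^\star+p/2$ is feasible. Now (3) gives
$$r^2\ge\langle Ax^\star-p/2,\,-p/2-w\rangle=\tfrac14\|p\|^2+\ell(\theta).$$

Conversely, let $\theta\in\mathcal P_{r'}$. The columns of $A_S(A_S^TA_S)^{-1}$ have norms $1/d_j$, so $\|w\|\le\ell(\theta)/\nu\le r'^2/\nu$. Therefore
$$\ell(\theta)+\tfrac14\|\theta-\theta^\star\|^2\le r'^2+r'^4/(4\nu^2)\le r^2.$$
In particular $\|\theta-\theta^\star\|\le\gamma$, so $\theta$ is feasible. By (4), $\theta\in\mathcal K_r$. $\square$

*Proof of Theorem 2:* (a) For small $\delta$, Theorem 1(a) and Lemma 3 give $\Pr\{R(\delta)\le r_\delta/\tau\}\le\tau^{-(m+k)}$.

For the other tail, let $Q=\mathcal K_{\tau r_\delta}/\delta$ and use the notation of the proof of Lemma 2. By Lemma 3, $v\to\tau^{m+k}$. By (4), $Q$ lies in a slab orthogonal to an active atom, of width $O(r_\delta^2/\delta)$. This width tends to zero because $k<m$, and so $g(1)\to0$.

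Fix $T>1$. We have $L(u)=1$ for $u<1$, and $L(u)\le V(u+\sqrt m/2)$ for all $u$. Splitting the integral in (7) at $1$ and $T$ gives
$$\mathbb E_UX_U(Q)\le\frac1v+\frac{L(T)g(1)}{v^2}+\Big(1+\frac{\sqrt m}{2T}\Big)^m.$$
By (6), $\Pr\{R(\delta)>\tau r_\delta\}\le\mathbb E[1-1/X_U(Q)]\le\mathbb EX_U(Q)-1$. Letting $\delta\to0$ and then $T\to\infty$ bounds the upper limit of this probability by $\tau^{-(m+k)}$.

(b) Take $\eta=b^{-2}$ and $r=2C(m,\eta)^{m/(m+k)}r_\delta$. Then $r=O(b\,r_\delta)$, because $m+k\ge3$. For large $b$, Lemma 3 gives $\Delta(r)\ge C(m,\eta)\delta$. Theorem 1(b) and the Borel–Cantelli lemma conclude. $\square$

*Proof of Theorem 3:* Below, $W_1,W_2,W_3$ denote polynomially bounded quantities, each at least $1$. Let $F$ be the span of the first $d$ columns of $\delta U$, and $\Lambda$ the lattice they generate. Put $u=\delta^{d/(d+k)}\in[\delta,1]$, and equip $F$ with the Euclidean norm
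$$\|v\|_*^2=u^{-2}\|v\|^2+u^{-4}\|A_S^Tv\|^2.$$
This form has $d-k$ eigenvalues equal to $u^{-2}$, and the other $k$ are at most $(1+k)u^{-4}$. Its unit ball thus has volume at least $(\delta/\sqrt{d(1+k)})^d$.

Given $F$, the lattice $\Lambda$ is a uniformly rotated copy of $\delta\mathbb Z^d$. By Lemma 2, with probability at least $1-\eta/2$, every point of $F$ is within $\|\cdot\|_*$-distance $W_1=\sqrt{d(1+k)}\,C(d,\eta/2)$ of $\Lambda$.

With probability at least $1-\eta/2$, the map $A_S^T:F\to\mathbb R^k$ also has a right inverse of norm at most $W_2$. To see this, represent $F$ as the range of an $m\times d$ standard Gaussian matrix $G$, and let $O$ be an orthonormal basis of $\operatorname{span}(A_S)$. Except with probability $\eta/4$, every row of the Gaussian matrix $O^TG$ is at distance at least $\eta/(4k)$ from the span of the others. Except with probability $\eta/4$, $\|G\|^2\le4md/\eta$. We may thus take $W_2=8k^{3/2}\sqrt{md}\,\eta^{-3/2}/\sigma_{\min}(A_S)$.

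Let $M=2^{d/2}W_1$, and let $\theta_0$ be the grid point nearest to $\theta^\star$. Compute the least-norm $v_0\in F$ such that
$$A_S^T(\theta_0+v_0)=(1-2Mu^2)\mathbf 1.$$
It satisfies $\|v_0\|\le W_2\sqrt k\,(2Mu^2+\delta\sqrt m)$. Babai's algorithm [15] approximates the closest lattice vector within a factor $2^{d/2}$ in polynomial time. It therefore finds $v\in\Lambda$ with $\|v-v_0\|_*\le M$.

The grid point $\theta=\theta_0+v$ satisfies
$$Mu^2\le s_j(\theta)\le3Mu^2\quad(j\in S),\qquad\|\theta-\theta^\star\|\le W_3Mu.$$
For $W$ large enough, the last bound is at most $r\le\gamma$, so $\theta$ is feasible. By (4), $\rho(\theta)^2\le3Mu^2\|x^\star\|_1+(W_3Mu)^2/4\le r^2$. The positive slacks leave room for truncating the real inputs. $\square$

*Proof of Theorem 4:* (a) Standard Gaussian bounds [16] give $\sigma_{\min}(A_S)\ge1/2$ and $\|p\|\le2$, except with probability $e^{-\Omega(k)}$. Then $\|\theta^\circ\|^2\le4k+4$. Each atom $j\notin S$ is independent of $\theta^\circ$, so
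$$\Pr\{a_j^T\theta^\circ>1/2\mid\theta^\circ\}\le e^{-m/(32k+32)}.$$
By a union bound and (2), with probability $1-e^{-\Omega(k)}$ we have $\theta^\star=\theta^\circ$ and $x^\star_S=\mathbf 1$, and (H) holds with $\gamma,\nu\ge1/2$.

Hadamard's inequality gives $\det(A_S^TA_S)\le1$, so $c\ge m^{-(m+k)/2}$. Since $\delta^{1/k}\ge1/2$, Lemma 3 yields, for large $k$,
$$\Delta(m\delta)\ge\big(\delta\sqrt{m/2}\big)^{1+1/k}\ge\frac{k\delta}{2\sqrt2}\ge C(m,e^{-k})\,\delta.$$
The law of $(A,y)$ is rotation invariant, so Theorem 1(b) applies to the standard grid.

(b) With probability at least $1/2$, the last $k$ columns of the SIS matrix are invertible modulo $q$. Multiplying by their inverse gives $[H\mid I]$, with $H$ uniform in $\{0,\dots,q-1\}^{k\times m}$.

Let $\Xi$ have independent uniform entries in $[0,1)$. Draw each entry of $G^T\in\mathbb R^{k\times m}$ from $\mathcal N(0,k)$, conditioned on its fractional part being the corresponding entry of $(H+\Xi)/q$. By Poisson summation, the fractional part of $\mathcal N(0,k)$ is within total variation distance $2e^{-2\pi^2k}$ of uniform. Hence $G$ is within $e^{-\Omega(k)}$ of a Gaussian matrix. Sampling with polynomially many bits adds an error of the same order.

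Normalize the columns of $G$ to obtain $A_S$, and draw the other atoms. Draw two conditionally independent copies $p,p'$ and run the algorithm on both observations. By Jensen's inequality, both runs succeed with probability at least $\varepsilon^2-e^{-\Omega(k)}$. Outside a further event of probability $e^{-\Omega(k)}$, the following hold:

- both problems have the solutions found in (a);
- $1\le\|p-p'\|\le2$;
- all columns of $G$ have norm at most $2k^{3/2}$.

Let $\theta,\theta'$ be the outputs, $r=\sqrt\delta/m$, and $v=(\theta-\theta')/\delta\in\mathbb Z^m$. By (4), each output is within $2r$ of its dual solution, and its slacks on $S$ sum to at most $r^2$. Since $4r<1$,
$$0<\|v\|\le3/\delta\le3qk^{-3},\qquad\|A_S^Tv\|\le2r^2/\delta=2k^{-4}.$$

Put $f=\Xi v-qG^Tv$. The matrix $qG^T-H-\Xi$ has entries in $q\mathbb Z$, so $f$ is an integer vector and $Hv+f\equiv0\pmod q$. Since $\|\Xi\|\le k^{3/2}$,
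$$\|f\|\le3qk^{-3/2}+4qk^{-5/2}.$$
For large $k$, the vector $(v,f)$ is thus a nonzero kernel vector of norm at most $q/k$. $\square$
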